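# The breaking point of the Moore-Penrose inverse in high-dimensional portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of assets $p$ exceeds the sample size $n$, optimal portfolios are often computed with the Moore-Penrose inverse of the sample covariance matrix. We ask whether this matrix still acts as an inverse, that is, whether on average it gives less weight to riskier directions. The answer changes exactly at $p=2(n-1)$. For every covariance matrix and every $n\ge 3$, the expected Moore-Penrose inverse ranks all principal portfolios from the $2(n-1)$-th onwards in the wrong order, and this index is sharp. The result holds for normal returns, their scale mixtures and separable serial dependence, and the reversal survives Tikhonov approximation. If the condition number is $\kappa$, the whole ranking is correct for $p\le(1+1/\kappa)(n-1)$ and reversed for $p\ge(1+\kappa)n$. Asymptotically, under $4+\varepsilon$ moments, the optimal intensity for shrinking the minimum variance portfolio to equal weights changes sign exactly once as $p/n$ grows. We give a generalized inverse which removes this sign change.

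JEL Classification: G11, C13, C58, C65

*Keywords*: Moore-Penrose inverse, singular Wishart distribution, minimum variance portfolio, shrinkage estimation.

## 1 Introduction

In the theory of Markowitz (1952), risk enters the optimal weights through the inverse of the covariance matrix $\Sigma$ of the asset returns. For example, the global minimum variance (GMV) portfolio is $\Sigma^{-1}\mathbf 1/\mathbf 1'\Sigma^{-1}\mathbf 1$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$ and $v_1,\dots,v_p$ its orthonormal eigenvectors, the principal portfolios. The inverse scales the position in $v_i$ by $1/\lambda_i$, so that riskier directions receive less weight.

In practice $\Sigma$ is replaced by the sample covariance matrix $S_n$, and the resulting estimation risk can be reduced by shrinking the weights to a target (Frahm and Memmel (2010), Bodnar, Parolya and Schmid (2018)). Bodnar, Okhrin and Parolya (2023), henceforth BOP, derive the optimal intensity for mean-variance portfolios as $p/n\to c$. For $c>1$ their theory uses the oracle inverse
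$$S_n^*=\Sigma^{-1/2}(\Sigma^{-1/2}S_n\Sigma^{-1/2})^+\Sigma^{-1/2},$$
whose mean under normality is a multiple of $\Sigma^{-1}$. Their feasible estimator substitutes the Moore-Penrose inverse $S_n^+$ or its Tikhonov approximation
$$S_n^+(\delta)=(S_n+\delta I)^{-1}S_n(S_n+\delta I)^{-1},\qquad S_n^+(0):=S_n^+ .$$
They observe in simulations that the substitution becomes unreliable near $c=2$, and they leave this unexplained.

The observation suggests a question more basic than the accuracy of the approximation: *does $S_n^+$ rank risks in the same order as $\Sigma^{-1}$?*

The literature on $S_n^+$ does not appear to address it. Cook and Forzani (2011) compute the first two moments for spherical $\Sigma$. For general $\Sigma$, Imori and von Rosen (2020) give moment bounds, and Alfelt and Mazur (2020) give bounds for portfolio weights. The ratio $p/n=2$ occurs in Raudys and Duin (1998) as the point where the pseudo-inverse classifier performs best, but for spherical $\Sigma$, where there is nothing to rank. Chang, Ding, Shi and Zhang (2026) show in a factor model that the pseudo-inverse portfolio moves away from optimality when $p$ is large relative to $n$.

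The closest work is Bodnar and Parolya (2024), who obtain the limits of weighted traces of $S_n^+$ when the spectrum of $\Sigma$ is bounded away from zero and infinity. A limiting version of the reversal studied here is implicit in their formula, and Section 2.3 rests on it.

Our main results are exact. They hold in finite samples, and the first of them needs no restriction on $\Sigma$. The proofs reduce the comparison of two principal portfolios to an inequality for a $2\times2$ matrix beta distribution. They adapt three classical tools: the radial Laplace operator (James (1968)), monotone likelihood ratios obtained by orthogonal averaging (Perlman and Olkin (1980)), and integration by parts in the manner of Stein and Haff (see Haff (1979)).

Section 2 states the results, Section 3 illustrates them, and Section 4 summarizes. The proofs are in the Appendix.

## 2 Ranking of risks by the Moore-Penrose inverse

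Let $p>n\ge3$ and $m=n-1$. The $p\times n$ matrix of returns and the sample covariance matrix are
$$Y_n=\mu\mathbf 1_n'+\Sigma^{1/2}X_n\Theta_n^{1/2},\qquad S_n=\tfrac1nY_n\left(I_n-\tfrac1n\mathbf 1_n\mathbf 1_n'\right)Y_n'.$$
The exact results use two assumptions.

**(A1)** $\Sigma$ is nonrandom and positive definite.

**(A2)** The entries of $X_n$ are independent standard normal. The matrix $\Theta_n$ is positive definite and independent of $X_n$, with $E\operatorname{tr}\Theta_n^{-1}<\infty$.

Independent normal returns correspond to $\Theta_n=I_n$. A random diagonal $\Theta_n$ gives multivariate $t$ returns or a common stochastic volatility. A non-diagonal one gives serial correlation.

By Lemma 5.1,
$$E\,S_n^+(\delta)=\sum_{i=1}^p d_i(\delta)\,v_iv_i' .$$
We write $d_i=d_i(0)$. These numbers take the place of $1/\lambda_i$. For instance, with independent normal returns and sample mean $\bar y_n$, the expected position of $S_n^+\bar y_n$ in $v_i$ is $d_i\,v_i'\mu$. The correct ranking is therefore $d_1\le\dots\le d_p$.

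### 2.1 Exact results. Arbitrary covariance matrix

**Theorem 2.1.** *Assume (A1)-(A2).*

*(a) If $p>2m$, then for every $\delta\ge0$*
$$d_{2m}(\delta)\ge d_{2m+1}(\delta)\ge\dots\ge d_p(\delta).$$

*(b) If $p\le 2m$, then $d_1\le\dots\le d_r$ with $r=\max\{2,\,2m-p-1\}$.*

*In (a) and (b), an inequality is strict whenever the corresponding eigenvalues differ.*

*(c) For every $p>n$ there is a $\Sigma$ with distinct eigenvalues such that $d_1<\dots<d_{\min\{p,2m\}}$.*

Part (c) shows that the index $2m$ in (a) cannot be lowered. Together the two parts locate the breaking point.

**Corollary 2.1.** *Under (A1)-(A2), a covariance matrix with distinct eigenvalues whose principal portfolios are all ranked correctly by $E\,S_n^+$ exists if and only if $p\le2(n-1)$.*

For example, take 60 monthly returns on 500 assets. Among the 383 least risky principal portfolios, a larger variance then always receives a larger multiplier, whatever the covariance matrix.

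**Remark 1.** The following calculation suggests the factor two. Let $Z$ be a $p\times m$ data matrix with rows $z_l'$, and put $B=\sum_{l\ne i}z_lz_l'$. If $z_i$ is multiplied by $\sigma$, the $i$-th diagonal entry of $(ZZ')^+$ becomes
$$\frac{\sigma^2z_i'B^{-2}z_i}{(1+\sigma^2z_i'B^{-1}z_i)^2}.$$
This increases with $\sigma$ as long as the leverage of row $i$ is below $1/2$, and the leverages sum to $m$. The calculation does not prove the theorem, because the leverage is random and dependent on this entry, and because $d_i$ and $d_j$ involve different matrices $B$.

### 2.2 Exact results. Bounded condition number

**Theorem 2.2.** *Assume (A1)-(A2) and $\lambda_1/\lambda_p\le\kappa$.*

*(a) If $p\le(1+1/\kappa)(n-1)$, then $d_1\le\dots\le d_p$.*

*(b) If $p\ge(1+\kappa)n$, then $d_1\ge\dots\ge d_p$.*

*An inequality is strict whenever the corresponding eigenvalues differ.*

Let $b=\mathbf 1/p$ be the equally weighted target and $\hat w=S_n^+\mathbf 1/\mathbf 1'S_n^+\mathbf 1$ the sample GMV portfolio. The zero-cost position $h=(\mathbf 1'S_n^+\mathbf 1)(\hat w-b)$ points from $b$ to $\hat w$, so it is meant to hedge $b$.

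**Corollary 2.2.** *Suppose that $\mathbf 1$ is not an eigenvector of $\Sigma$. Then $E\,b'\Sigma h<0$ in case (a) of Theorem 2.2, and $E\,b'\Sigma h>0$ in case (b). In case (b), the portfolio $b+th$ has a larger expected out-of-sample variance than $b$ for every constant $t>0$.*

### 2.3 Optimal shrinkage intensity. Bona fide estimator

The out-of-sample variance of $\alpha\hat w+(1-\alpha)b$ is minimized at
$$\alpha_n=\frac{b'\Sigma(b-\hat w)}{(b-\hat w)'\Sigma(b-\hat w)}.\tag{2.1}$$
For infinite risk aversion, the bona fide intensity of BOP reduces to
$$\hat\alpha^+=\frac{\rho_n-1}{\rho_n-2+c_n^2/(c_n-1)},\qquad \rho_n=c_n(c_n-1)\,(b'S_nb)(\mathbf 1'S_n^+\mathbf 1),\qquad c_n=\frac pn .\tag{2.2}$$
We compare the two without normality, replacing (A2) by the following assumption.

**(A3)** $\Theta_n=I_n$, and the entries of $X_n$ are i.i.d. with mean zero, variance one and bounded $4+\varepsilon$ moments. All $\lambda_i$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\kappa=\lambda_+/\lambda_-$. The distributions which give $\lambda_i$ the masses $1/p$ and $(v_i'\mathbf 1)^2/p$ converge weakly to $H$ and $G$, respectively, and $G$ is not a point mass.

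For uncorrelated assets one has $G=H$.

**Theorem 2.3.** *Assume (A1), (A3) and $p/n\to c>1$.*

*(a) There is $c^*\in(1+1/\kappa,\,1+\kappa)$, depending only on $G$ and $H$, such that almost surely for large $n$ we have $\alpha_n>0$ if $c<c^*$ and $\alpha_n<0$ if $c>c^*$.*

*(b) If $G=H$, then $\hat\alpha^+$ has a positive almost sure limit for every $c>1$. For $c>c^*$, the portfolio $\hat w_{BF}=\hat\alpha^+\hat w+(1-\hat\alpha^+)b$ satisfies*
$$\liminf_{n\to\infty}\frac{\hat w_{BF}'\Sigma\hat w_{BF}}{b'\Sigma b}>1\quad a.s.$$

Beyond $c^*$ the investor should therefore sell the sample GMV portfolio short. The oracle intensity of BOP, in contrast, is positive for all $c>1$.

The sign change can be removed by giving weight to the null space of $S_n$. This device is familiar from nonlinear shrinkage (Ledoit and Wolf (2020)), and we determine how much weight is needed. For $\vartheta\ge 0$ consider the generalized inverse
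$$S_n^{\vartheta}=S_n^++\vartheta\,\frac{\operatorname{tr}[(S_n^+)^2]}{\operatorname{tr}S_n^+}\,(I-S_nS_n^+).$$

**Proposition 2.1.** *Under the assumptions of Theorem 2.3, build $\hat w$ in (2.1) from $S_n^\vartheta$. If $\vartheta\ge1$, then for every $c>1$ we have $\alpha_n>0$ almost surely for large $n$. If $\vartheta<1$ and $c\ge1+\kappa(1+\vartheta)/(1-\vartheta)$, then $\alpha_n<0$ almost surely for large $n$.*

## 3 Numerical illustration

Consider uncorrelated assets, half with variance 1 and half with variance 4. The true GMV portfolio invests 20% of wealth in the riskier half. The table evaluates the limiting formulas of the Appendix at $k=1,2,4,8$, with $k$ defined in (5.6). No simulation is involved.

| $c$ | 1.54 | 2 | 2.86 | 4.5 |
|---|---|---|---|---|
| Share of riskier half, $S_n^+$ | 39% | 50% | 61% | 69% |
| Share of riskier half, $S_n^\vartheta$ with $\vartheta=1$ | 32% | 38% | 44% | 47% |
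| Limit of $\hat\alpha^+$ | 0.093 | 0.077 | 0.045 | 0.019 |

Here $c^*=2$. As $c\to\infty$, the share under $S_n^+$ tends to 80%, so the two groups are held in proportion to their variances.

## 4 Summary

The expected Moore-Penrose inverse can rank correctly only the $2(n-1)$ riskiest principal portfolios. From that index on, the order is reversed for every covariance matrix. This gives an exact meaning to a breaking point at $c=2$, although it does not imply that $S_n^+$ is close to $S_n^*$ below that point. For the GMV portfolio, the reversal appears as a change of sign of the optimal shrinkage intensity. We have not shown that the index $r$ in Theorem 2.1(b) is the best possible, nor that $d_1,\dots,d_p$ is unimodal in finite samples.

## 5 Appendix: Proofs

We work in the eigenbasis of $\Sigma$, and $\preceq$ denotes the Loewner order. Let $Z$ be a $p\times m$ matrix with independent rows $z_l\sim N(0,\lambda_lI_m)$, and put $A=Z'Z$. Since $p\ge m+2$, comparison with a Wishart matrix gives $E\operatorname{tr}A^{-1}<\infty$. For fixed matrices $C,N\succeq0$ define
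$$R=(A+C)^{-1},\qquad f=\operatorname{tr}(NR),\qquad K=RNR .$$

**Lemma 5.1.** *Under (A1)-(A2), $E\,S_n^+(\delta)$ is finite and diagonal. There is a positive definite random matrix $\Delta$, independent of $Z$, such that $d_i(\delta)=E\,z_i'Kz_i$ with $N=\Delta^{-1}$ and $C=\delta\Delta^{-1}$. Moreover, $d_i=E\,z_i'A^{-2}z_i$ up to a common positive factor.*

*Proof.* Let $\Delta$ be the diagonal matrix of the $m$ nonzero eigenvalues of $n^{-1}\Theta_n^{1/2}(I_n-\mathbf 1_n\mathbf 1_n'/n)\Theta_n^{1/2}$. Interlacing gives $\operatorname{tr}\Delta^{-1}\le n\operatorname{tr}\Theta_n^{-1}$. By orthogonal invariance, $S_n$ has the law of $LL'$ with $L=Z\Delta^{1/2}$. Hence $S_n^+(\delta)$ has the law of
$$L(L'L+\delta I)^{-2}L'=ZKZ' .$$
The trace of this matrix is at most $\operatorname{tr}(\Delta^{-1}A^{-1})$, which is integrable. Changing the sign of a row of $Z$ shows that the off-diagonal means vanish. For $\delta=0$, invariance under $Z\mapsto ZO$ with $O$ orthogonal allows us to replace $N$ by $(\operatorname{tr}N/m)I$. ∎

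From now on we condition on $\Delta$. Fix two indices $i,j$ and put $U=z_iz_i'+z_jz_j'$. For a function $W=W(A)\succeq0$ with $0<E\operatorname{tr}(WU)<\infty$, let
$$J(W)=E\left[(1-\operatorname{tr}RU)\operatorname{tr}(WU)\right].$$
If $\lambda_i>\lambda_j$, write $\lambda_i=\ell e^{t}$ and $\lambda_j=\ell e^{-t}$. Let $E_s$ and $J_s$ refer to the model in which these two variances are replaced by $\ell e^{s}$ and $\ell e^{-s}$. For $0\le s\le t$ both lie in $[\lambda_j,\lambda_i]$.

**Lemma 5.2.** *For $W=K$,*
$$E\,z_i'Wz_i-E\,z_j'Wz_j=\frac{2}{\sinh t}\int_0^tJ_s(W)\sinh s\,ds.\tag{5.1}$$
*For $C=0$, $N=e_1e_1'$ and $W=K/f^2$, relation (5.1) holds with $\ge$ in place of equality.*

*Proof.* Put $\varphi=-f$ in the first case and $\varphi=1/f$ in the second. Then $W$ is the gradient of $\varphi$ with respect to $A$. Both functions are integrable, the second because $1/f\le A_{11}$. Let $F(s)=E_s\varphi(A)$.

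Let $T$ be the $2\times m$ matrix with rows $z_i',z_j'$, and set
$$A(\epsilon)=A-U+T'e^{\epsilon\Gamma}T,\qquad \Gamma\in\left\{\Gamma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\ \Gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}\right\}.$$
Dots denote derivatives in $\epsilon$. For $|\epsilon|\le1$ we have $e^{-1}A\preceq A(\epsilon)\preceq eA$, and also $\pm\dot A\preceq A(\epsilon)$ and $0\preceq\ddot A\preceq A(\epsilon)$. Consequently $|\dot f|\le f$ and $|\ddot f|\le3f$, which justifies differentiating twice under the expectation.

For $\Gamma_1$ we have $E_s\varphi(A(\epsilon))=F(s+\epsilon)$. In particular, $F'(t)$ is the left side of (5.1).

For $\Gamma_2$, put $\Lambda=\operatorname{diag}(\ell e^s,\ell e^{-s})$. The matrix $\Lambda^{1/2}e^{\epsilon\Gamma_2}\Lambda^{1/2}$ has determinant $\ell^2$ and trace $2\ell\cosh s\cosh\epsilon$. Orthogonal invariance then gives $E_s\varphi(A(\epsilon))=F(s_\epsilon)$, where $\cosh s_\epsilon=\cosh s\cosh\epsilon$.

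Let $\mathcal L\varphi$ be the sum of the two second derivatives at $\epsilon=0$. For $s>0$ we obtain
$$E_s\mathcal L\varphi=F''(s)+F'(s)\coth s=\frac{(F'(s)\sinh s)'}{\sinh s}.\tag{5.2}$$
At $\epsilon=0$,
$$\ddot f=-\operatorname{tr}(TKT')+2\operatorname{tr}\left[(TKT')\,\Gamma\,(TRT')\,\Gamma\right].$$
Every symmetric $2\times2$ matrix $M$ satisfies $\Gamma_1M\Gamma_1+\Gamma_2M\Gamma_2=(\operatorname{tr}M)I$. Therefore
$$\mathcal L(-f)=2(1-\operatorname{tr}RU)\operatorname{tr}(KU).$$
Convexity of $1/x$ gives $\mathcal L(1/f)\ge\mathcal L(-f)/f^2$. Integrating (5.2) proves both claims. ∎

It remains to find the sign of $J$. For a symmetric $2\times2$ matrix $0\prec P\prec I$, put
$$D=\det P,\qquad \bar D=\det(I-P),\qquad w(P)=D^{(m-3)/2}\bar D^{(\nu-3)/2}.$$
Note that $1-\operatorname{tr}P=\bar D-D$.

**Lemma 5.3.** *Let $\nu\ge2$. Let $U_0$ be a sum of two, and $B_0$ a sum of $m+\nu-2$, terms $zz'$ with independent $z\sim N(0,\lambda I_m)$. Suppose that the variances are at most one in $U_0$ and at least one in $B_0$. With $A_0=U_0+B_0$, the pair $(A_0,U_0)$ has the stochastic representation*
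$$U_0=A_0^{1/2}VPV'A_0^{1/2},$$
*where $V$ is $m\times2$ with orthonormal columns. Given $(A_0,V)$, the matrix $P$ has density $\chi(P)w(P)$, where $\chi$ is positive, smooth on $0\preceq P\preceq I$ and nonincreasing in the Loewner order. If both inequalities on the variances are reversed, then $\chi$ is nondecreasing.*

*Proof.* Suppose first that all variances equal one. The data matrix is $QA_0^{1/2}$, where $Q$ is uniform among matrices with $m$ orthonormal columns and is independent of $A_0$. Write its two relevant rows as $P^{1/2}V'$. By right invariance, $V$ is independent of $P$. The matrix $P$ is a corner of the uniform projection $QQ'$, so it has the matrix beta density proportional to $w$ (Muirhead (1982), Section 3.3).

Now take general variances. For either group of rows, collected in a matrix $Z_0$, the likelihood ratio with respect to unit variances is proportional to $\exp(\frac12\operatorname{tr}\Xi Z_0Z_0')$, where $\Xi=\operatorname{diag}(1-1/\lambda_l)$. For functions of $Z_0'Z_0$ it may be replaced by its Haar average
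$$\int\exp\left(\tfrac12\operatorname{tr}\,\Xi\, OZ_0Z_0'O'\right)dO .$$
This average depends only on the eigenvalues of $Z_0'Z_0$. It is nondecreasing in each of them if $\Xi\succeq0$, and nonincreasing if $\Xi\preceq0$. By Weyl's inequalities the same holds in the Loewner order.

Given $(A_0,V)$, the matrix $U_0$ increases with $P$, while $B_0=A_0-U_0$ decreases. The product of the two averages, which is $\chi$ up to normalization, is therefore monotone as stated. Each factor can be written as an average of exponentials of affine functions of $P$, so $\chi$ is smooth. ∎

The next identity yields the sharp index.

**Lemma 5.4.** *Let $m,\nu\ge2$, let $\chi$ be smooth on $0\preceq P\preceq I$, and put $x=P_{11}$. Define the positive semidefinite matrix*
$$\Phi=(m-1)\,x\bar D\,P+(\nu-1)\,xD\,(I-P)+2D\bar D\,e_2e_2' .$$
*With $\partial_\Phi$ denoting the derivative in the direction $\Phi$,*
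$$\int\chi\,x\left[(m-1)(m+2)\bar D-\nu(\nu-1)D\right]w\,dP=-\int(\partial_\Phi\chi)\,w\,dP.\tag{5.3}$$

*Proof.* Use the coordinates $(P_{11},P_{22},P_{12})$ and put $\zeta=\operatorname{tr}P-2D$. The required derivatives are as follows.

| Direction | of $x$ | of $D$ | of $\bar D$ | Divergence |
|---|---|---|---|---|
| $P$ | $x$ | $2D$ | $-\zeta$ | $3$ |
| $I-P$ | $1-x$ | $\zeta$ | $-2\bar D$ | $-3$ |
| $e_2e_2'$ | $0$ | $x$ | $-(1-x)$ | $0$ |

For $\mathcal D\Psi=w^{-1}\operatorname{div}(w\Psi)$ they give
$$\begin{aligned}
\mathcal D(x\bar DP)&=(m+1)x\bar D-\tfrac{\nu-1}2x\zeta,\\
\mathcal D(xD(I-P))&=(1-x)D+\tfrac{m-1}2x\zeta-\nu xD,\\
\mathcal D(D\bar De_2e_2')&=\tfrac{m-1}2x\bar D-\tfrac{\nu-1}2(1-x)D .
\end{aligned}$$
Hence $\mathcal D\Phi=x[(m-1)(m+2)\bar D-\nu(\nu-1)D]$.

For real $m,\nu>5$, the function $w$ is continuously differentiable and vanishes on the boundary, so (5.3) is the divergence theorem. Both sides of (5.3) are analytic in $(m,\nu)$ when the real parts exceed one. This extends the identity to $m,\nu\ge2$. ∎

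**Lemma 5.5.** *If at least $2m-1$ indices $l\notin\{i,j\}$ satisfy $\lambda_l\ge\max\{\lambda_i,\lambda_j\}$, then $J(W)>0$.*

*Proof.* Rescale so that $\max\{\lambda_i,\lambda_j\}=1$. Form $B_0$ from $2m-1$ such rows, put $A_0=U+B_0$, and condition on all remaining rows. Then $W$ is a function of $A_0$, and $R\preceq A_0^{-1}$. Lemma 5.3 with $\nu=m+1$ gives
$$J(W)\ge E\left[(\bar D-D)\operatorname{tr}(W_0P)\right],\qquad W_0=V'A_0^{1/2}WA_0^{1/2}V\succeq0 .$$
Here $W_0$ is fixed given $(A_0,V)$, and it is nonzero with positive probability. Decompose it into rank-one terms. Since $w$ and the Loewner order are invariant under rotations, it suffices to show that
$$\int\chi\,x(\bar D-D)\,w\,dP>0$$
for every positive, smooth and nonincreasing $\chi$. For such $\chi$ the right side of (5.3) is nonnegative. Thus
$$\int\chi\,x\bar D\,w\,dP\ \ge\ \frac{m(m+1)}{m(m+1)-2}\int\chi\,xD\,w\,dP\ >\ \int\chi\,xD\,w\,dP .\qquad∎$$

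**Lemma 5.6.** *Let $C=0$ and $a>0$.*

*(i) Let $a\ge1$ and $p\ge(1+a)(m+1)$. If $\lambda_i,\lambda_j\le a$ and all other $\lambda_l\ge1$, then $J(A^{-2})>0$.*

*(ii) Let $a\le1$ and $p\le(1+a)m$. If $\lambda_i,\lambda_j\ge a$ and all other $\lambda_l\le1$, then $J(A^{-2})<0$.*

*Proof.* Apply Lemma 5.3 with $U_0=U/a$, $B_0=A-U$ and $\nu=p-m$. Then
$$A=A_0^{1/2}\left(I+(a-1)VPV'\right)A_0^{1/2}.$$
Condition on $A_0$, $V$ and the eigenvectors of $P$. Parametrize the eigenvalues $\pi_1>\pi_2$ of $P$ by $e^{u_l}=a\pi_l/(1-\pi_l)$. Substitution gives
$$1-\operatorname{tr}A^{-1}U=\frac{1-e^{u_1+u_2}}{(1+e^{u_1})(1+e^{u_2})},\tag{5.4}$$
$$\operatorname{tr}A^{-2}U=\beta_1\omega(u_1)+\beta_2\omega(u_2),\qquad \omega(y)=\frac{e^y(1+e^y/a)}{(1+e^y)^2},\tag{5.5}$$
where $\beta_1,\beta_2>0$ are fixed by the conditioning. Including the Jacobian $\pi_1-\pi_2$ of the spectral decomposition, the density of $u=(u_1,u_2)$ is proportional to $\chi\psi$ with
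$$\psi(u)=\sinh\frac{u_1-u_2}2\,\prod_{l=1}^2e^{mu_l/2}(1+e^{u_l}/a)^{-p/2}.$$

Expression (5.4) is positive exactly when $\tau=-(u_1+u_2)>0$. Pair each such point with
$$u^*=(-u_2,-u_1)=(u_1+\tau,\,u_2+\tau).$$
This reflection preserves Lebesgue measure and $u_1-u_2$, and it turns (5.4) into its negative. With $g(y)=\log\frac{a+e^y}{a+e^{-y}}$ we have
$$\log\frac{\psi(u)}{\psi(u^*)}=-m\tau+\frac p2\left[g(u_1+\tau)-g(u_1)\right].$$
Furthermore,
$$g'(y)=1-\frac{a^2-1}{a^2+2a\cosh y+1},\qquad (\log\omega)'(y)=1+\frac{e^y}{a+e^y}-\frac{2e^y}{1+e^y}.$$

In case (i), $g'\ge2/(1+a)$ and $(\log\omega)'<1$. Therefore $\psi(u)\ge e^\tau\psi(u^*)$ and $\omega(u_l)>e^{-\tau}\omega(u_l^*)$. Also $\chi(u)\ge\chi(u^*)$. The product of $\chi\psi$ and (5.5) is thus strictly larger at $u$ than at $u^*$, and $J>0$.

In case (ii), $g'\le2/(1+a)$ and $(\log\omega)'>0$. Therefore $\psi(u)\le\psi(u^*)$ and $\omega(u_l)<\omega(u_l^*)$. Also $\chi(u)\le\chi(u^*)$, and $J<0$. ∎

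**Proof of Theorem 2.1.** Equal eigenvalues have equal multipliers by symmetry, so we consider adjacent pairs with $\lambda_i>\lambda_{i+1}$.

(a) For $i\ge2m$, the indices $1,\dots,2m-1$ satisfy the hypothesis of Lemma 5.5 for every $s\in[0,t]$. Lemmas 5.1 and 5.2 give $d_i(\delta)>d_{i+1}(\delta)$.

(b) For the pair $(1,2)$, rescale so that $\lambda_2=1$. Lemma 5.6(ii) with $a=1$ and (5.1) give $d_1<d_2$.

For the other pairs we pass to the null space. Write $Z=LM^{1/2}$ with $L=\Sigma^{1/2}Q$. Here $Q$ is uniform with $m$ orthonormal columns, and $M$ is an independent standard Wishart matrix with $p$ degrees of freedom. Let $\Pi$ be the orthogonal projection on the range of $Z$. Since $EM^{-1}=I/(p-m-1)$ and $L'\Sigma^{-1}L=I$,
$$E\,ZA^{-2}Z'=\frac{E\,L(L'L)^{-2}L'}{p-m-1}=\frac{E\,\Pi\Sigma^{-1}\Pi}{p-m-1}.$$

The kernel of $\Pi$ is the image under $\Sigma^{-1/2}$ of a uniform subspace of dimension $p-m$. It thus has the law of the span of $p-m$ independent $N(0,\Sigma^{-1})$ vectors. Let $\tilde Z$ have $\tilde m=p-m+1$ such columns, and let $\xi$ be the residual of its first column after projection on the others. Then $E\,\xi\xi'=E\,\Pi\Sigma^{-1}\Pi$, so $d_i$ is proportional to $E\xi_i^2$.

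With $\tilde A=\tilde Z'\tilde Z$ we have $\xi=\tilde Z\tilde A^{-1}e_1/(e_1'\tilde A^{-1}e_1)$. Hence $\xi_i^2=\tilde z_i'W\tilde z_i$, where $W$ is the second weight of Lemma 5.2, formed from $\tilde A$. The rows of $\tilde Z$ have variances $1/\lambda_l$. If $i+1\le2m-p-1$, there are $p-i-1\ge2\tilde m-1$ rows $l>i+1$, and each has variance at least $1/\lambda_{i+1}>1/\lambda_i$. Lemmas 5.2 and 5.5, applied to $\tilde Z$, give $d_{i+1}>d_i$.

(c) Let $q=\min\{p,2m\}$, so that $q\ge m+2$. At the point $\lambda_1=\dots=\lambda_q=1$, $\lambda_{q+1}=\dots=\lambda_p=0$, Lemma 5.6(ii) in dimension $q$ gives $J(A^{-2})<0$ for all pairs $i<j\le q$. Near this point the integrand is dominated by a multiple of the trace of an inverse Wishart matrix with $q$ degrees of freedom. So $J$ is continuous there and stays negative in a box-shaped neighbourhood. Choose distinct positive eigenvalues in this neighbourhood and apply (5.1). ∎

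**Proof of Theorem 2.2.** For (a), rescale so that $\lambda_1=1$ and use Lemma 5.6(ii) with $a=1/\kappa$. For (b), rescale so that $\lambda_p=1$ and use Lemma 5.6(i) with $a=\kappa$. The hypotheses hold for all pairs and all $s\in[0,t]$, so (5.1) gives the result. ∎

**Proof of Corollary 2.2.** With $g_i=(v_i'\mathbf 1)^2/p$,
$$E\,b'\Sigma h=\sum_ig_i\lambda_id_i-\sum_ig_i\lambda_i\sum_jg_jd_j=\sum_{i<j}g_ig_j(\lambda_i-\lambda_j)(d_i-d_j).$$
Theorem 2.2 gives the sign. The variance of $b+th$ is at least $b'\Sigma b+2t\,b'\Sigma h$. ∎

For the asymptotic results define $k>0$, $\eta>0$ and $f_k$ by
$$c\int\frac{\lambda}{\lambda+k}\,dH=1,\qquad \eta=1-c\int\frac{\lambda^2}{(\lambda+k)^2}\,dH,\qquad f_k(\lambda)=\frac{\lambda}{(\lambda+k)^2}.\tag{5.6}$$
The map $c\mapsto k$ is an increasing bijection from $(1,\infty)$ to $(0,\infty)$, and
$$(c-1)\lambda_-\le k\le(c-1)\lambda_+ .\tag{5.7}$$

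The following lemma restates Theorems 2.1, 2.5 and 2.15 and Corollary 2.2 of Bodnar and Parolya (2024). Their $v(0)$ converges to our $1/k$, and bilinear forms follow by polarization.

**Lemma 5.7.** *Assume (A1), (A3) and $p/n\to c>1$. For nonrandom $\xi,\theta$ of bounded norm and $t>0$, almost surely*
$$\xi'\left[S_n^+-\eta^{-1}f_k(\Sigma)\right]\theta\to0,\qquad \xi'(S_n-\Sigma)\theta\to0,$$
$$\xi'\left[t(S_n+tI)^{-1}-k_t(\Sigma+k_tI)^{-1}\right]\theta\to0,$$
$$n^{-1}\operatorname{tr}S_n^+\to1/k,\qquad n^{-1}\operatorname{tr}[(S_n^+)^2]\to1/(k^2\eta).$$
*Here $k_t>0$ solves $c\int\lambda/(\lambda+k_t)\,dH=1-t/k_t$.*

**Proof of Theorem 2.3.** (a) We have $p\,b'\Sigma b\to\bar\lambda=\int\lambda\,dG$. By Lemma 5.7, almost surely
$$p\,b'\Sigma\hat w\to M(k)=\frac{\int\lambda f_k\,dG}{\int f_k\,dG}.$$
The derivative $M'(k)$ is the covariance of $\lambda$ and $-2/(\lambda+k)$ under the law proportional to $f_k\,dG$. Both functions are strictly increasing, so $M'(k)>0$.

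On $[\lambda_-,\lambda_+]$, the function $f_k$ is strictly decreasing for $k=\lambda_-$ and strictly increasing for $k=\lambda_+$. Hence $M(\lambda_-)<\bar\lambda<M(\lambda_+)$, and $M(k^*)=\bar\lambda$ for a unique $k^*\in(\lambda_-,\lambda_+)$. Let $c^*$ correspond to $k^*$. Then (5.7) gives the bounds on $c^*$, and (2.1) gives the signs.

(b) From (5.6), $ck\int f_k\,dH=\eta$. If $G=H$, Lemma 5.7 therefore gives $\rho_n\to(c-1)\bar\lambda/k$. Jensen's inequality in (5.6) yields $1/c<\bar\lambda/(\bar\lambda+k)$, so this limit exceeds one. Since $c^2/(c-1)\ge4$, the intensity (2.2) tends to some $\alpha_\infty>0$. Finally,
$$\hat w_{BF}'\Sigma\hat w_{BF}\ge b'\Sigma b+2\hat\alpha^+b'\Sigma(\hat w-b).$$
The lower limit in question is thus at least $1+2\alpha_\infty(M(k)/\bar\lambda-1)$, which exceeds one for $c>c^*$. ∎

**Proof of Proposition 2.1.** The spectral decomposition of $S_n$ shows that
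$$0\preceq t(S_n+tI)^{-1}-(I-S_nS_n^+)\preceq tS_n^+ .$$
Let $n\to\infty$ and then $t\to0$ along a sequence, so that $k_t\to k$. By Lemma 5.7, bilinear forms in $I-S_nS_n^+$ are asymptotically those of $k(\Sigma+kI)^{-1}$. Hence bilinear forms in $S_n^\vartheta$ are asymptotically those of $\eta^{-1}f_{k,\vartheta}(\Sigma)$, where
$$f_{k,\vartheta}(\lambda)=\frac{\lambda}{(\lambda+k)^2}+\frac{\vartheta}{\lambda+k},\qquad f_{k,\vartheta}'(\lambda)=\frac{(1-\vartheta)k-(1+\vartheta)\lambda}{(\lambda+k)^3}.$$
As above, $p\,b'\Sigma(b-\hat w)$ converges to a positive multiple of $-\operatorname{Cov}_G(\lambda,f_{k,\vartheta}(\lambda))$.

For $\vartheta\ge1$, the function $f_{k,\vartheta}$ is strictly decreasing, so this limit is positive. For $\vartheta<1$ and $c\ge1+\kappa(1+\vartheta)/(1-\vartheta)$, it is strictly increasing on $[\lambda_-,\lambda_+]$ by (5.7), so the limit is negative. ∎
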